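# A Short Proof of the Full Description of the Single Binary Variable Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the set defined by one linear inequality in one binary variable and several nonnegative continuous variables, whose upper bounds are nonnegative and may depend on the binary variable. Shebalov, Park and Klabjan describe its convex hull when the hull is full-dimensional and only one bound varies. We give a short proof that needs neither restriction. It writes every point satisfying the inequalities as an explicit convex combination of two feasible points. The printed statement of their theorem omits some necessary inequalities, and we supply them. For a full-dimensional hull we also determine which of the nontrivial inequalities define facets.

**Keywords:** Mixed integer programming, Polyhedral theory, Variable upper bounds

## 1 Introduction

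In fixed charge models, a binary decision changes the capacity available to continuous activities. Cutting planes for such models can be obtained by keeping one constraint, fixing all binary variables but one, and lifting the facets of the remaining polytope. We study this polytope.

Let $N=N^+\cup N^-$ be a partition of $\{1,\dots,n\}$, and write $w(C)=\sum_{i\in C}w_i$ for a vector $w$ and a set $C\subseteq N$. Let $S$ consist of the points $(x,y)\in\mathbb R^n\times\{0,1\}$ with

$$x(N^+)-x(N^-)+by\le d,\qquad 0\le x_i\le u_i+v_iy\quad (i\in N),\tag{1}$$

and let $P$ be its convex hull. The *trivial inequalities* are (1) and $0\le y\le1$. The numbers $b$, $d$ and $v_i$ may have either sign. Our only standing assumption is the following.

**Assumption 1.** $u_i\ge0$ and $u_i+v_i\ge0$ for every $i\in N$.

The use of covers for sets with variable upper bounds goes back to Padberg *et al.* (1985). For constant bounds and integer $y$, Magnanti *et al.* (1993) show that the residual capacity inequalities give the convex hull, and Atamtürk and Rajan (2002) separate them in linear time. Atamtürk *et al.* (2001) treat constant bounds with binary $y$. Shebalov, Park and Klabjan (2013), henceforth SPK, consider full-dimensional $P$ with $b\ge0$ and $v_i=0$ for $i\ne1$. Their main polyhedral result, Theorem 8, states that two families of inequalities complete the description of $P$. Its proof examines the optimal solutions for an arbitrary objective, with seven main cases and three ranges of $d$ in each.

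General results on unions of polytopes offer other routes. One can project the extended formulation of Balas (1998), as Anderson *et al.* (2019) do by Fourier–Motzkin elimination for a related set. One can use network representations, as in Kis and Horváth (2022). After complementing variables, the nonempty slices $y=0$ and $y=1$ are polymatroids, so the description can also be deduced from the polymatroid theory of Edmonds (1970). See Balas *et al.* (2004) for unions of polymatroids.

Our proof shares with these approaches the idea of dividing a point between the two slices, but it does so by a formula. The bounds force certain amounts into each slice. The two families of inequalities say that these amounts fit, and the remainder is shared in proportion to the unused capacities. No case analysis of objectives, elimination, duality or outside theorem is needed. The formula solves a transportation problem with two destinations, whose feasibility criterion is a special case of Gale (1957). For constant bounds, the index set on which a forced amount is positive is the one used for separation by Atamtürk and Rajan (2002).

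Theorem 8 of SPK is false as printed, because the conditions that index its two families leave out some facets. We prove it with these conditions corrected, and under Assumption 1 alone. All comparisons refer to the manuscript of July 14, 2013, whose lifting results we do not treat.

Section 2.1 introduces the inequalities and decides when they define facets. Section 2.2 proves the full description, without using the facet result. Section 2.3 returns to the notation of SPK and shows that each correction is necessary.

## 2 Single binary variable polytope

We first remove the signs. Put

$$U^y=u+yv,\qquad D^y=d-by+U^y(N^-).$$

Both are affine in $y$, so $U^y=(1-y)U^0+yU^1$ and $D^y=(1-y)D^0+yD^1$. Let $z_i=x_i$ for $i\in N^+$ and $z_i=U^y_i-x_i$ for $i\in N^-$. The map $(x,y)\mapsto(z,y)$ is an affine bijection, so it preserves convex hulls and facets, and we keep the names $S$ and $P$. It turns (1) into

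$$z(N)\le D^y,\qquad 0\le z\le U^y.\tag{2}$$

**Example.** The instance used in Section 4 of SPK is

$$x_1+x_2+x_3-x_4-x_5+5y\le8,\qquad 0\le x\le(3-y,\,2,\,4,\,3,\,2).$$

Here $z=(x_1,x_2,x_3,3-x_4,2-x_5)$ and

$$U^0=(3,2,4,3,2),\quad U^1=(2,2,4,3,2),\quad D^0=13,\quad D^1=8.\qquad\square$$

### 2.1 Facet-defining inequalities

For $C\subseteq N$, possibly empty, consider

$$z(C)\le(1-y)\,U^0(C)+y\,D^1,\tag{3}$$

$$z(C)\le(1-y)\,D^0+y\,U^1(C).\tag{4}$$

System (2) implies $z(C)\le U^y(C)$ and $z(C)\le D^y$. Hence (3) and (4) hold on $S$ for both values of $y$, and they are valid for $P$.

Call $C$ a *1-cover* if $U^1(C)>D^1$ and $U^0(C)<D^0$. Call it a *0-cover* if $U^0(C)>D^0$ and $U^1(C)<D^1$. Replacing $y$ by $1-y$ exchanges the two kinds of cover, and it exchanges (3) and (4).

**Theorem 1.** Let $P$ be full-dimensional and let $C$ be a 1-cover. Then (3) is facet-defining if and only if

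1. $U^0_i>0$ for every $i\notin C$, and
2. either $|C|=1$, or $D^1>0$ and $U^1_i>0$ for every $i\in C$.

The same statement holds for 0-covers and (4), with the superscripts 0 and 1 exchanged.

*Proof.* Since $P$ is full-dimensional, $S$ has a point with $y=1$. Thus $0\le D^1<U^1(C)$, and $C\neq\emptyset$. Let $F_t$ be the set of points of $S$ with $y=t$ at which (3) is tight.

In $F_0$, the coordinates in $C$ are fixed at their upper bounds. The others range within their bounds, with sum at most the positive number $D^0-U^0(C)$. Hence $F_0$ is nonempty and $\dim F_0\le n-|C|$, with equality exactly under condition 1.

In $F_1$, the coordinates outside $C$ are zero. Those in $C$ range within their bounds, with sum equal to $D^1$. Hence $F_1$ is a point if $D^1=0$, and otherwise it has dimension $|\{i\in C:U_i^1>0\}|-1$. So $\dim F_1\le|C|-1$, with equality exactly under condition 2.

The sets $F_0$ and $F_1$ vary in disjoint sets of coordinates and have different values of $y$. The face $\operatorname{conv}(F_0\cup F_1)$ therefore has dimension $\dim F_0+\dim F_1+1$. This equals $n$ exactly when both conditions hold. The statement for (4) follows by symmetry. $\square$

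Anderson *et al.* (2019) interpret their facets through two faces in the same way.

**Example (continued).** There are no 0-covers. The 1-covers are the complements of the five singletons and of $\{1,2\}$, $\{1,5\}$ and $\{2,5\}$. They give the eight facets in Table 1 of SPK. For instance, $C=\{1,3,4\}$ gives $z(C)\le10-2y$, which is $x_1+x_3-x_4+2y\le7$. $\square$

### 2.2 Full description of the convex hull

**Theorem 2.** Under Assumption 1, $P$ is described by the trivial inequalities, (3) for all 1-covers, and (4) for all 0-covers.

*Proof.* These inequalities are valid. Conversely, let $(z,y)$ satisfy them. If $y\in\{0,1\}$, then $(z,y)\in S$, so assume $0<y<1$.

The point satisfies (3) for every $C\subseteq N$. Indeed, if $C$ is not a 1-cover, then $D^1\ge U^1(C)$ or $U^0(C)\ge D^0$. The right-hand side of (3) is then at least $U^y(C)$ or at least $D^y$, and so at least $z(C)$. By symmetry, (4) also holds for every $C$.

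With maxima and minima taken componentwise, define

$$p=\max\{0,\;z-yU^1\},\qquad q=\max\{0,\;z-(1-y)U^0\}.$$

These are the amounts forced into the slices $y=0$ and $y=1$, respectively. Inequality (4) for $C=\{i:p_i>0\}$ and inequality (3) for $C=\{i:q_i>0\}$ say that

$$\sigma:=(1-y)D^0-p(N)\ge0,\qquad \tau:=yD^1-q(N)\ge0.$$

By (2) and Assumption 1, the remainder $r=z-p-q$ satisfies

$$r=\min\{z,\;yU^1,\;(1-y)U^0,\;U^y-z\}\ge0,\qquad r(N)\le D^y-p(N)-q(N)=\sigma+\tau.$$

Let $\theta=\sigma/(\sigma+\tau)$, or $\theta=0$ if $\sigma=\tau=0$, and put

$$z^0=\frac{p+\theta r}{1-y},\qquad z^1=\frac{q+(1-\theta)r}{y}.$$

Both vectors are nonnegative. From $\theta r(N)\le\sigma$ and $(1-\theta)r(N)\le\tau$ we get $z^0(N)\le D^0$ and $z^1(N)\le D^1$. The upper bounds hold because

$$p+r=z-q\le(1-y)U^0,\qquad q+r=z-p\le yU^1.$$

Thus $(z^0,0)$ and $(z^1,1)$ lie in $S$, and $(z,y)=(1-y)(z^0,0)+y(z^1,1)\in P$. $\square$

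The proof is also an algorithm. Given a point with $0<y<1$ that satisfies (2), compute $\sigma$ and $\tau$. If one of them is negative, the support of $p$ or $q$ gives a violated inequality. Otherwise $z^0$ and $z^1$ certify membership in $P$. This takes $O(n)$ arithmetic operations.

**Example (continued).** For $z=(2,1,3,2,2)$ and $y=\frac12$ we obtain

$$p=(1,0,1,\tfrac12,1),\qquad q=(\tfrac12,0,1,\tfrac12,1),\qquad r=(\tfrac12,1,1,1,0).$$

Then $\sigma=3$, $\tau=1$ and $\theta=\frac34$. The vector $z$ is the midpoint of $z^0=(\frac{11}4,\frac32,\frac72,\frac52,2)$ and $z^1=(\frac54,\frac12,\frac52,\frac32,2)$, which are feasible for $y=0$ and $y=1$, respectively. $\square$

### 2.3 The description in the original variables

For $C\subseteq N$, let $C^\pm=C\cap N^\pm$ and $L=N^-\setminus C^-$. Define

$$\lambda=u(C^+)-u(L)+b-d,\qquad \mu=b-\lambda-v(C^+),\qquad \kappa=v(L)-v(C^+).$$

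**Corollary 3.** Under Assumption 1, $P$ is described by the trivial inequalities and the following inequalities, where $C$ ranges over all subsets of $N$:

$$x(C^+)-x(C^-)+\big(\lambda-v(L)\big)y\le u(C^+)\qquad\text{if }\kappa<\lambda<b,\tag{5}$$

$$x(C^+)-x(C^-)+\mu y\le d+u(L)\qquad\text{if }b<\lambda<\kappa.\tag{6}$$

*Proof.* Substitution gives

$$U^0(C)-D^0=\lambda-b,\qquad U^1(C)-D^1=\lambda-\kappa.$$

Hence the conditions in (5) and (6) select the 1-covers and the 0-covers, respectively. Inequalities (3) and (4) can be written as

$$z(C)-U^y(C)+y(\lambda-\kappa)\le0,\qquad z(C)-U^y(C)+(1-y)(\lambda-b)\le0.$$

Since $z(C)-U^y(C)=x(C^+)-x(C^-)-u(C^+)-v(C^+)y$, these are (5) and (6). Now apply Theorem 2. $\square$

In SPK, $b\ge0$ and $v_i=0$ for $i\neq1$, and our signed coefficient $v_1$ is their $\pm v_1'$. Thus $\kappa=-v_1$ if $1\in C^+$, $\kappa=v_1$ if $1\in L$, and $\kappa=0$ otherwise. Inequality (5) is their (15). When $1\in C^+$ and $v_1<0$, inequality (6) is their (20), and its condition is equivalent to their $b_1'<\mu<v_1'$.

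We read their statement as including $0\le y\le1$. Corollary 3 then specializes to their Theorem 8 with three corrections.

- **(a)** The set $C^+$ may be empty.
- **(b)** When $1\in L$, the lower limit for $\lambda$ in (5) is $v_1$. The printed limit is $-v_1$.
- **(c)** Family (6) can also occur when $1\in L$ and $v_1>b$, and then $\mu=b-\lambda$. Case (g) of their proof invokes the second family here, but their Theorem 7 does not provide it.

Table 1 shows that each correction is needed. The three instances are full-dimensional and satisfy the assumptions of SPK. In (a), the only nontrivial inequality on the printed list is $x_1+y\le2$. In (b) and (c) there is none. In each row, the displayed point satisfies the printed system but violates the valid inequality given by $C=\{2\}$.

| | Constraint | Upper bounds on $(x_1,x_2)$ | Missing inequality | Point $(x_1,x_2,y)$ |
|---|---|---|---|---|
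| (a) | $x_1-x_2+2y\le1$ | $(2,\ 2)$ | $-x_2+y\le0$ | $(0,0,\frac12)$ |
| (b) | $x_2-x_1\le0$ | $(3-2y,\ 2)$ | $x_2+y\le2$ | $(2,2,\frac12)$ |
| (c) | $x_2-x_1\le0$ | $(1+2y,\ 2)$ | $x_2-y\le1$ | $(2,2,\frac12)$ |

Table 1: Inequalities missing from the printed description

Every inequality in the two printed families is an instance of (3) or (4), and so is valid. Hence the printed theorem follows verbatim whenever the corrections add no inequality.

Finally, Theorem 1 gives the facet statements of SPK, their Theorems 6 and 7, for the corrected families. If $D^0$, $D^1$ and all entries of $U^0$ and $U^1$ are positive, every inequality in (5) and (6) defines a facet. For other full-dimensional instances, Theorem 1 identifies the exceptions, such as (5) with $u_1=0$ and $1\notin C$.

## References

Anderson, R., Huchette, J., Tjandraatmadja, C., and Vielma, J.P. (2019). Strong mixed-integer programming formulations for trained neural networks. In *Integer Programming and Combinatorial Optimization (IPCO 2019)*. arXiv:1811.08359.

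Atamtürk, A., Nemhauser, G.L., and Savelsbergh, M.W.P. (2001). Valid inequalities for problems with additive variable upper bounds. *Mathematical Programming*, **91**, 145–162.

Atamtürk, A. and Rajan, D. (2002). On splittable and unsplittable flow capacitated network design arc-set polyhedra. *Mathematical Programming*, **92**, 315–333.

Balas, E. (1998). Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, **89**, 3–44.

Balas, E., Bockmayr, A., Pisaruk, N., and Wolsey, L. (2004). On unions and dominants of polytopes. *Mathematical Programming*, **99**, 223–239.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87. Gordon and Breach.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics*, **7**, 1073–1082.

Kis, T. and Horváth, M. (2022). Ideal, non-extended formulations for disjunctive constraints admitting a network representation. *Mathematical Programming*, **194**, 831–869.

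Magnanti, T.L., Mirchandani, P., and Vachani, R. (1993). The convex hull of two core capacitated network design problems. *Mathematical Programming*, **60**, 233–250.

Padberg, M., Van Roy, T., and Wolsey, L. (1985). Valid linear inequalities for fixed charge problems. *Operations Research*, **33**, 842–861.

Shebalov, S., Park, Y.W., and Klabjan, D. (2013). Lifting for mixed integer programs with variable upper bounds. Manuscript dated July 14, 2013.
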